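# Parsing Context-Free Languages under Random Bracketings

Claude

*Autonomous unpublished manuscript*

A grammar is functionally complete if every bracketing of every sentence is a parse. Adriaans observed that the grammars learned by his EMILE 3.0 algorithm have this property on the sample. On a whole language a context-free grammar can have it only if the language is regular. I ask how close a grammar for a non-regular language can come, and I show that the boundary lies exactly at the iterated logarithms. If the language is not regular, then for some $k$ and infinitely many $n$ there is a sentence of length at most $n$ of which at most a fraction $1/\log^{(k)} n$ of the bracketings are parses. In particular a fixed positive fraction, however small, forces regularity. Conversely, for every $k$ there is a grammar for a non-regular language that accepts at least this fraction for all large $n$.

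## 1 Introduction

Imagine a pupil who has heard that grammars are easier to learn from bracketed sentences than from plain text, and who has only plain text. She decides to put in the brackets herself, at random. She will rarely hit on the brackets that her teacher has in mind. But any grammar for the same language will do, so she may hope for one that is tolerant enough to accept a good share of her guesses. For which languages is this hope justified?

The question comes from Adriaans, 1999. His algorithm EMILE 3.0 treats every subexpression of a sample sentence as a possible constituent. Replying to a criticism of Dörnenburg, 1997, he notes that the resulting grammar is functionally complete for the sample and so fails to single out the real parts of speech. One would like to know how far this indifference to structure can extend beyond the sample if the grammar is to remain correct.

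Let $\beta_G(n)$ be the smallest fraction of bracketings that a grammar $G$ accepts for any of its sentences of length at most $n$. Write $\log^{(k)}$ and $\exp^{(k)}$ for the $k$-fold logarithm and exponential, in base 2. Ordinary centre embedding makes $\beta_G(n)$ exponentially small, whichever grammar we choose, so one might expect a wide gap between regular and non-regular languages. There is a gap, but it is very narrow:

- If $L(G)$ is not regular, there is a $k$ such that $\beta_G(n)\le 1/\log^{(k)}n$ for infinitely many $n$ (Theorem 1.3).
- For every $k$ there is a $G$ such that $L(G)$ is not regular and $\beta_G(n)\ge 1/\log^{(k)}n$ for all large $n$ (Theorem 1.4).
- Grammars that accept a fixed positive fraction of all bracketings can be non-elementarily smaller than finite automata (Theorem 1.5).

Functional completeness is known in categorial grammar as structural completeness. The Lambek calculus has it (Buszkowski, 1988), using infinitely many types. That it amounts to regularity when there are finitely many types is a folklore observation. I know of no earlier work on fractions below one.

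The closest results concern the cost of the cheapest parse of a sentence. A pushdown height that is not constant is of order at least $\log\log n$ infinitely often, and this is tight (Alberts, 1985, Pighizzini & Prigioniero, 2023). Bordihn & Mitrana, 2020, count applications of non-regular rules. The number of turns of a pushdown automaton can grow like any iterated logarithm, and also more slowly than all of them (Pighizzini, 2025). These measures do not control the proportion of trees that are parses. The work on random trees by Asada *et al.*, 2019, and Eickmeyer & Schindling, 2025, does concern proportions, but there the labels are random too. Here the sentence is the worst possible one.

Several tools are borrowed. Deriving regularity from closure under insertion of unavoidable factors goes back to Ehrenfeucht, Haussler & Rozenberg, 1983; see also Varricchio, 1997. I replace their well-quasi-orders by an explicit automaton. Nested counters come from Stockmeyer, 1974, and protecting information by a hierarchy of redundancy is in the spirit of Gács, 1986. Lemma 4 applies the usual second moment method for hitting fractal sets to the random triangulations studied by Aldous, 1994.

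## 2 Functional Completeness: A Simple Example

From the sentences *John loves Mary* and *Mary walks* Adriaans obtains the grammar

$$S\to BA\mid AE,\quad B\to AD,\quad E\to DA\mid \textsf{walks},\quad A\to\textsf{John}\mid\textsf{Mary},\quad D\to\textsf{loves}.$$

It accepts both *(John loves) Mary* and *John (loves Mary)*. Every regular language of nonempty strings has such a grammar. Given a finite automaton, take a non-terminal $[p,q]$ for each pair of states, all rules $[p,r]\to[p,q][q,r]$, and a rule $[p,q]\to a$ for each transition. The start symbol inherits the rules of the pairs that consist of an initial and a final state.

Now consider $i$ nouns followed by $i$ verbs, as in *rats cats dogs chase bite squeak*. Suppose that a parse groups many consecutive nouns as *(rats (cats (dogs ...)))*. Two of these nested constituents must have the same non-terminal. Replacing the larger by the smaller removes nouns but no verbs. So every grammar for this language rejects such bracketings, and we will see that they form the great majority. The argument depends on having something to count, however, and an arbitrary non-regular language offers nothing so convenient.

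### 2.1 Random bracketings

As in Adriaans, 1999, a grammar $G=\langle N,\Sigma,P,\sigma\rangle$ is in Chomsky normal form.

**Definition 1.1** *A* bracketing *of a string is a full binary tree that has the letters of the string as its leaves, in order. A* constituent *is the interval of positions below a node. A bracketing is a* parse *if it is the shape of a derivation tree of $G$. A* comb *is a constituent with the shape $(a_1(a_2(\cdots a_r)))$.*

**Definition 1.2** *For $s\in L(G)$, let $\beta_G(s)$ be the probability that a uniformly random bracketing of $s$ is a parse. Let $\beta_G(n)$ be the minimum of $\beta_G(s)$ over all sentences of length at most $n$, or 1 if there are none.*

A string of $m+1$ letters has $C_m$ bracketings, where $C_m$ is the Catalan number. Put $c_m=C_m/4^m$. I use the standard facts

$$\frac{c_{m+1}}{c_m}=1-\frac{3}{2m+4},\qquad \tfrac12(m+1)^{-3/2}\le c_m\le (m+1)^{-3/2}.\tag{1}$$

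Probabilities are computed by contracting constituents to single leaves. In a string of length $n$, given disjoint intervals of lengths $a_1+1,\dots,a_j+1$ are constituents of given shapes with probability

$$4^{-a}\,c_{n-1-a}/c_{n-1}\ \ge\ 4^{-a},\qquad a=a_1+\dots+a_j.\tag{2}$$

Likewise, let $I_0\subseteq\dots\subseteq I_j$ be intervals, with $I_j$ the whole string. They are all constituents with probability

$$\frac{c_{|I_0|-1}}{c_{n-1}}\prod_{r=1}^{j}c_{|I_r|-|I_{r-1}|}.\tag{3}$$

I also use the inequality $\Pr[Z>0]\ge(\mathbf E Z)^2/\mathbf E Z^2$ for a nonnegative random variable $Z$.

## 3 Complexity bounds

In this section I show that a finite automaton can imitate a grammar for as long as the grammar accepts a fraction $1/t$ of all bracketings. Fix $G$, its language $L$ and an integer $t\ge1$. Put $m(r)=2t\cdot4^r$.

**Lemma 1** *Mark $m(r)$ disjoint nonempty intervals of length at most $r$ in a string. The probability that none of them is a comb is less than $1/t$.*

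*Proof.* Write $m=m(r)$, and let the string have length $n$. Let the intervals have lengths $a_i+1$, and let $Z$ be the sum of $4^{a_i}$ over those that are combs. By (2), $\mathbf EZ\ge m$.

Contracting one or two marked intervals leaves at least $m$ leaves. So for $a=a_i$, or $a=a_i+a_j$ with $i\ne j$, we get from (1)

$$c_{n-1}/c_{n-1-a}\ge(1-3/(2m))^{2r}\ge1-3r/m.$$

Hence $\mathbf EZ^2\le(m4^r+m^2)/(1-3r/m)$, and

$$\Pr[Z>0]\ge1-(3r+4^r)/m>1-1/t.\qquad\square$$

Combs are described by a nondeterministic automaton with states $N\cup\{f\}$. On the letter $a$ it moves from $A$ to $A'$ if there are rules $A\to BA'$ and $B\to a$. It moves from $A$ to $f$ if there is a rule $A\to a$. Let $\varphi(u)$ be the transition relation of the string $u$. Then $\varphi$ is a morphism from $\Sigma^*$ onto a finite monoid $M$, and $A$ derives $u$ in the shape of a comb exactly when $(A,f)\in\varphi(u)$.

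**Lemma 2** *Let $s\in L$ with $\beta_G(s)\ge1/t$, and mark $m(r)$ disjoint nonempty factors of $s$ of length at most $r$. There is a marked factor $u$ such that replacing it by any $u'$ with $\varphi(u')=\varphi(u)$ gives a sentence of $L$.*

*Proof.* By Lemma 1 some parse of $s$ has a marked factor $u$ as a comb. The non-terminal that derives this comb also derives $u'$. □

We cannot choose which factor Lemma 2 selects. The next definition describes changes that can be made at any of them with the same outcome.

**Definition 1.3** *A string $y$* reduces *to a shorter string $x$ if, for some $r$, we can mark $m(r)$ disjoint nonempty factors of $x$ of length at most $r$ with the following property. For each marked factor $u$, where $x=puq$, there is a $u'$ with $y=pu'q$ and $\varphi(u')=\varphi(u)$.*

In this case $\varphi(x)=\varphi(y)$. By Lemma 2, if $axb\in L$ and $\beta_G(axb)\ge1/t$, then $ayb\in L$.

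Define

$$r_0=1,\qquad K_i=r_i\,m(r_i),\qquad r_{i+1}=K_i\,(|\Sigma|^{K_i}|M|+1),\qquad R=r_{|M|}.$$

**Lemma 3** *Every string of length $R$ has a reducible factor.*

*Proof.* Call $|M\varphi(u)|$ the *rank* of $u$. Ranks lie between 1 and $|M|$, so it suffices to prove the following.

*Claim.* A string of length $r_i$ with no reducible factor has a nonempty factor of rank at most $|M|-i$.

This is clear for $i=0$. Assume it for $i$, and let $v$ be a counterexample for $i+1$. All nonempty factors of $v$ then have rank at least $|M|-i$.

Cut $v$ into pieces of length $K_i$. Two pieces have the same content $x$ and are preceded by prefixes with the same image under $\varphi$. Thus $v$ has a prefix $axbx$ with $\varphi(a)=\varphi(axb)$. Cut $x$ into $m(r_i)$ pieces of length $r_i$. By the induction hypothesis we can mark in each of them a nonempty factor of rank at most $|M|-i$.

Let $u$ be a marked factor, with $x=puq$. Put $u'=uqbpu$. Then $xbx=pu'q$ and

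$$\varphi(apu')=\varphi(axb)\varphi(pu)=\varphi(apu).$$

We have $M\varphi(apu)\subseteq M\varphi(u)$, and the rank of $apu$ is at least that of $u$. So the two sets are equal, and $\varphi(u)=\lambda\varphi(apu)$ for some $\lambda\in M$. Multiplying on the right by $\varphi(qbpu)$ gives

$$\varphi(u')=\lambda\varphi(apu')=\lambda\varphi(apu)=\varphi(u).$$

Hence $xbx$ reduces to $x$, a contradiction. □

Put $H=R\,m(R)$ and consider the following nondeterministic finite automaton.

```
Routine: Recognize
Input: a string s
:begin
BUFFER := empty string
for each letter a of s, from left to right, do
  append a to BUFFER
  if |BUFFER| = H then
    choose a factor y of BUFFER and a string x to which y reduces
    replace y by x
od
accept if BUFFER is in L
:end
```

**Theorem 1.1** *For every grammar $G$ there is a $\kappa$ with the following property. For every $t\ge1$ there is a deterministic finite automaton with at most $\exp^{(\kappa)}(t)$ states that agrees with $L(G)$ on all strings of length at most $n$ whenever $\beta_G(n)\ge1/t$.*

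*Proof.* Let $\beta_G(n)\ge1/t$ and $|s|\le n$. Call the buffer followed by the unread input the *current string*. It changes only by reductions, so its length is always at most $n$.

If `Recognize` accepts, the last current string is in $L$. By the remark after Definition 1.3 we can undo the reductions one at a time without leaving $L$. Hence $s\in L$.

Conversely, let $s\in L$. I show that the choices can be made so that the current string stays in $L$. By Lemma 3 a full buffer contains $m(R)$ disjoint reducible factors of length at most $R$. Apply Lemma 2 to these factors in the current string. Since reduction preserves $\varphi$, one of them can be reduced without leaving $L$.

The states of `Recognize` are the strings of length less than $H$. The number $H$ is obtained from $t$ by a fixed sequence of sums, products and exponentials that depends only on $G$. Counting the states and determinizing add two more exponentials. □

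I use the following result of Karp, 1967; see also Shallit & Breitbart, 1996.

**Theorem 1.2 (Karp)** *If $L$ is not regular, then for infinitely many $n$ every deterministic finite automaton that agrees with $L$ on all strings of length at most $n$ has at least $(n+3)/2$ states.*

**Theorem 1.3** *If $L(G)$ is not regular, there is a $k$ such that $\beta_G(n)\le1/\log^{(k)}n$ for infinitely many $n$.*

*Proof.* By Theorems 1.1 and 1.2 we have $\exp^{(\kappa)}(\lceil1/\beta_G(n)\rceil)\ge n/2$ for infinitely many $n$. Take $k=\kappa+1$. □

So $L(G)$ is regular if $\beta_G$ is bounded away from zero, and even if $\beta_G(n)\ge1/\log^*n$ for all large $n$.

## 4 A family of almost complete grammars

### 4.0.1 Introduction

The tower of exponentials in Theorem 1.1 looks like the product of a wasteful argument. The central theorem of the paper says that no tower of fixed height would do.

**Theorem 1.4** *For every $k\ge1$ there is a grammar $G$ such that $L(G)$ is not regular and $\beta_G(n)\ge1/\log^{(k)}n$ for all large $n$.*

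The language will contain all nonempty strings except certain *perfect* ones, and a parse of a sentence will point out an error. A perfect string is a sequence of zones. Zone $h$ is a counter nested $\ell$ deep, with innermost numerals of length $O(h)$. A random bracketing points out an error in these numerals with probability $2^{-O(h)}$. This is enough, because a first error in zone $h$ comes after a perfect zone $h-1$, whose length is a tower of exponentials.

The difficulty lies at the outer levels. In an ordinary nested counter a wrong bit is found by comparing two particular places at a huge distance $D$. A constituent typically joins them with probability only about $D^{-3/2}$. I therefore write every bit many times, on a Cantor set. However the copies are corrupted, two neighbouring Cantor sets will disagree throughout, and a random bracketing joins two such sets with constant probability. I prove this last fact first.

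### 4.0.2 Ladders

Fix integers $d\ge2$ and $0=a_1<\dots<a_d<E$. For positions $p<q$, the *ladder* at $(p,q)$ consists of the $d$ intervals $[p-a_r,\,q+a_r]$. It *occurs* in a bracketing if all these intervals are constituents. Put

$$\rho=\prod_{r=1}^{d-1}c_{2(a_{r+1}-a_r)}.$$

**Lemma 4** *There is an absolute constant $\eta>0$ with the following property. Let $D=2^iE$ for an integer $i\ge0$. Let $P$ and $Q$ be sets of $J\ge4$ positions each, such that the ladders at all $(p,q)\in P\times Q$ fit in the string. Suppose that:*

- (L1) *$0<q-p\le3D$ for all $p\in P$ and $q\in Q$.*
- (L2) *Distinct points of $P$ are at least $E$ apart, and likewise for $Q$.*
- (L3) *For each integer $e\ge0$, any $2^eE$ consecutive integers contain at most $4\cdot2^{7(e-i)/8}J$ points of $P$, and likewise for $Q$.*
- (L4) *$\mu:=\rho J^2D^{-3/2}\ge1$.*

*Then with probability at least $\eta$ one of these ladders occurs.*

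*Proof.* Let the string have length $n$, and let $p_0$ be the $\lceil J/2\rceil$-th point of $P$. By (L2), $p_0>E$. Choose the least $e$ with $2^eE\ge p_0$. Condition (L3) gives $2^{7(e-i)/8}\ge1/8$, so $e\ge i-3$ and $p_0>D/16$. Discard the points of $P$ up to and including $p_0$. At least $J/3$ points remain. Each remaining ladder has more than $D/16$ letters outside its largest interval.

Let $Z$ count the remaining ladders that occur. If the ladder at $(p,q)$ has $o$ letters outside it, then by (3) and (1) it occurs with probability

$$\rho\,c_{q-p}\,c_o/c_{n-1}\ \ge\ \rho\,c_{q-p}\ \ge\ \rho D^{-3/2}/16.$$

Hence $\mathbf EZ\ge\mu/48$.

Two different ladders can occur together only if one lies strictly inside the other. Indeed, if $p'<p$ and $q'<q$, then $[p',q']$ crosses $[p,q]$. If $p'=p$ and $q<q'$, then $[p,q']$ crosses $[p-a_2,q+a_2]$. The case $q'=q$ is symmetric.

So fix $(p,q)$ and consider pairs with $p'<p$ and $q'>q$. Let $\Delta$ be the number of letters in $[p',q']$ outside $[p-a_d,q+a_d]$. Let $o'$ be the number of letters outside the ladder at $(p',q')$. By (3), the probability of the outer ladder given the inner one is $\rho\,c_\Delta\,c_{o'}/c_o$. Since $o-o'\le3D\le48\,o'$, this is $O(\rho\,c_\Delta)$.

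By (L2) at most one pair $(p',q')$ has $\Delta\le E$. By (L3) at most $16\cdot2^{7(e-i)/4}J^2$ pairs have $\Delta\le2^eE$. All pairs have $\Delta\le2^{i+2}E$. Therefore

$$\sum_{(p',q')}c_\Delta\le1+\sum_{e=1}^{i+2}16\cdot2^{7(e-i)/4}J^2\,(2^{e-1}E)^{-3/2}=1+O\Big(J^2D^{-3/2}\sum_{e=1}^{i+2}2^{(e-i)/4}\Big).$$

The last sum is bounded. It follows that $\mathbf EZ^2\le(1+O(\rho+\mu))\,\mathbf EZ=O(\mu)\,\mathbf EZ$, with absolute constants. So $\Pr[Z>0]\ge\mathbf EZ/O(\mu)$, which is at least a positive absolute constant. □

### 4.0.3 Numerals

The counters use the reflected Gray code. For $T=1$ this is the list $0,1$. The list for $T$ bits is the list for $T-1$ bits with 0 appended, followed by the reversed list with 1 appended. I take the first element $0\cdots0$ to be the successor of the last. Three familiar properties are needed:

- A *block of order $e$* consists of $2^e$ consecutive elements, starting at an index divisible by $2^e$ (counting from 0). In a block the first $e$ bits take every value once and the other bits are constant.
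- Elements in mirror positions of the list differ in the last bit only.
- A finite automaton reading two strings in parallel can check the successor relation. If the number of ones is even, the first bit changes. Otherwise the bit after the first 1 changes, or that 1 itself if it is last.

Fix $\ell\ge1$. Put $h_0=\ell+h_*$, where $h_*\ge12$ is a sufficiently large absolute constant. For each level $j=0,\dots,\ell$ the alphabet has an end marker $\#_j$ and 24 letters called *$j$-digits*. A digit carries an *old* bit, a *new* bit, a *role* (up, down or idle) and a *flag* (set or not).

**Definition 1.4** *A* 0-numeral *is a nonempty string of 0-digits followed by $\#_0$. For $j<\ell$, a* $j$-slot *is a $j$-numeral followed by one $(j+1)$-digit, called its* entry. *A* $(j+1)$-numeral *is a nonempty string of $j$-slots followed by $\#_{j+1}$. A* zone *is an $\ell$-numeral.*

In a $j$-numeral $\nu$, the $j$-digits with role up form the *up row* and those with role down form the *down row*. The old bits of the up row form the value $\mathrm{val}(\nu)$, and its new bits form $\mathrm{next}(\nu)$. The flagged positions of the up row are the *address positions*. The restriction of $\mathrm{val}(\nu)$ to them is the *address* of $\nu$. I use the same terms for the slot that $\nu$ begins.

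A 0-numeral has *format $h$*, for $h\ge1$, if its digits are as follows. First comes an up row of length $128h$, flagged exactly at the $2h$ positions $112h+1,\,112h+9,\dots,128h-7$. Then come the same digits in reverse order, with role down.

**Definition 1.5** *A string is* well formed *if it is a nonempty sequence of zones, its first 0-numeral has format $h_0$, and the following hold at all levels.*

- (W1) *In every numeral, val is nonempty and next is its successor.*
- (W2) *In every $(j+1)$-numeral the first slot has value $0\cdots0$, and the last slot is the only one whose next is $0\cdots0$.*
- (W3) *An entry has role up if the value of its slot is 0 at all non-address positions. It has role down if the last position is the only non-address position that holds a 1. Otherwise it is idle.*
- (W4) *Call an entry eligible if the address of its slot has 0 at all odd-numbered places and ends in 1. Within a $(j+1)$-numeral, the flagged entries are the 1st, 9th, 17th, ... eligible up entries counted from the left, and the 1st, 9th, 17th, ... eligible down entries counted from the right.*
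- (W5) *If val and next of a slot agree at the address positions, and the slot is not the last of its numeral, then its entry carries the same pair of bits as the entry of the following slot.*

*The zones of a well formed string are numbered $h_0,h_0+1,\dots$*

A finite automaton can check each of these conditions, so the well formed strings form a regular language.

**Definition 1.6** *Fix a zone number $h\ge h_0$. A 0-numeral is* standard *if it has format $h$ and satisfies (W1). A $(j+1)$-numeral is* laid out *if its slots list the standard $j$-numerals in the Gray order of their values, and its entries satisfy (W3) and (W4). It is* standard *if in addition it satisfies (W1) and the pair of bits in an entry depends only on the address of the slot.*

Define $T_0=128h$, $d_0=2h$, $E_0=256h+2$, and

$$T_{j+1}=2^{d_j},\qquad d_{j+1}=2^{d_j/2-4}=\sqrt{T_{j+1}}/16,\qquad E_{j+1}=2^{T_j}E_j+2.$$

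Since $d_0\ge24$, all $d_j$ are even and $d_{j+1}/4\ge2^{d_j/4}$. Hence

$$d_\ell\ge\exp^{(\ell)}(h/2).\tag{4}$$

**Lemma 5** *There is exactly one standard $j$-numeral for each value in $\{0,1\}^{T_j}$, and there are no others. These numerals have length $E_j-1$ and differ only in their old and new bits. Their $d_j$ address positions lie strictly between $T_j/2$ and $T_j$ and are at least 8 apart. The down row is the mirror image of the up row, in its bits, its flags and the distances between its digits.*

*Proof.* For $j=0$ this follows from the format. Assume it for $j$ and consider a laid out $(j+1)$-numeral. By (W3) it has exactly one up entry for each of the $2^{d_j}$ addresses. So each choice of old bits for the up row extends in exactly one way to a standard numeral.

Position $T_j$ is not an address position. Slots in mirror positions therefore have the same address, and one has an up entry exactly when the other has a down entry. All slots have length $E_j$. Together with (W4) this gives the mirror property.

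There are $2^{d_j/2-1}$ eligible up entries, and the first of every eight is flagged. So $d_{j+1}$ up entries are flagged, they are at least 8 apart in the row, and the last up entry is not among them. Finally, let $i$ be the last address position at level $j$. A slot with an up entry has 0 at position $i$ exactly when it is among the first $2^{i-1}$ slots. So the up entries whose address ends in 0 form the first half of the row, and none of them is eligible. □

### 4.0.4 Faults and conflicts

A well formed string can contain two kinds of error. In the next definition $\nu$ and $\nu'$ are consecutive 0-numerals and $\gamma$ is the string between them. Note that $|\gamma|\le2\ell$.

**Definition 1.7** *A* fault *is a factor of one of the following forms.*

- (F1) *A 0-numeral that has no format.*
- (F2) *$\nu\gamma\nu'$, where $\gamma$ contains no $\#_\ell$ and the new bits of the down row of $\nu$, read backwards, differ from $\mathrm{val}(\nu')$.*
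- (F3) *$\nu\gamma\nu'$, where $\gamma$ contains $\#_\ell$ and $|\nu'|\ne|\nu|+256$.*
- (F4) *$\nu\gamma w$, where $w$ is a prefix of $\nu'$ of length $|\nu|+257$.*

The strings of these forms make up a context-free language $F$. For (F1), having a format is the conjunction of a mirror condition and a counting condition on the flags. Both are deterministic context-free, so the failure of one or the other is context-free. Each of the other forms needs a single comparison on a stack. The faults of a well formed string are its factors in $F$ that start at the beginning of a 0-numeral.

**Definition 1.8** *Let $\nu\delta$ and $\nu'\delta'$ be two $j$-slots, in this order, with entries $\delta$ and $\delta'$. Suppose that the old bits of the flagged digits in the down row of $\nu$, read backwards, form the address of $\nu'$. The slots are a* conflict of level $j+1$ *if one of the following holds.*

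- (C1) *They lie in the same $(j+1)$-numeral, and $\delta$ and $\delta'$ carry different pairs of bits.*
- (C2) *They lie in consecutive $(j+1)$-numerals of one zone, and the new bit of $\delta$ differs from the old bit of $\delta'$.*

A string is *perfect* if it is well formed and has no fault and no conflict. Let $L_\ell$ be the set of nonempty strings that are not perfect.

**Lemma 6** *Suppose that in a well formed string no fault ends in or before zone $h$, and that zone $h$ has no conflict of level at most $j$. Then the $j$-numerals of zone $h$ are standard, and consecutive ones have successive values. If $j<\ell$, its $(j+1)$-numerals are laid out.*

*Proof.* The last statement follows from the first by (W2)–(W4). I prove the first by induction on $j$.

For $j=0$, every 0-numeral up to the end of zone $h$ has a format, and the first has format $h_0$. Since there are no faults (F2) or (F3), values are successive and the format is constant within a zone, and the format increases by one between zones.

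Now assume the lemma for $j$, and suppose that there is no conflict of level $j+1$ either. By the mirror property, the supposition in Definition 1.8 just says that the two slots have the same address. The absence of conflicts (C1) makes the $(j+1)$-numerals standard. The absence of conflicts (C2) makes the next of each equal to the value of the following one. □

Conversely, a sequence of standard zones with numbers $h_0,\dots,h$ is perfect. It satisfies (W1)–(W5), it has the right formats, and it has no conflict (C1). Consecutive $j$-numerals in a zone have successive values, also at the boundary of a $(j+1)$-numeral, where the Gray code returns to $0\cdots0$. So there are no faults (F2) and no conflicts (C2).

The perfect strings are therefore exactly these sequences. Their lengths form an infinite set with unbounded gaps. Hence $L_\ell$ is not regular.

### 4.0.5 The grammar

Consider two $j$-slots $\nu\delta$ and $\nu'\delta'$ that satisfy (C1) or (C2). A bracketing *exposes* them if it has a set of constituents with three properties:

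- their first letters are the flagged digits of the down row of $\nu$, each once;
- their last letters are the flagged digits of the up row of $\nu'$, each once;
- the first and last letter of each have the same old bit.

These constituents all contain $\delta$, so they are nested and match the two rows in reverse order. An exposed pair of slots is therefore a conflict.

Fix a grammar for $F$ in Chomsky normal form. Call a bracketing *accepted* in each of the following cases:

1. the string is not well formed;
2. some fault is a constituent whose shape is a parse in the grammar for $F$;
3. some pair of slots is exposed.

Each case can be expressed in monadic second-order logic over the tree, so the accepted trees are recognized by a finite bottom-up tree automaton (Thatcher & Wright, 1968). Take its states as non-terminals and its transitions as rules, and let a start symbol inherit the rules of the final states. This gives a grammar $G_\ell$ whose parses are exactly the accepted bracketings. A perfect string has none, so $L(G_\ell)\subseteq L_\ell$.

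**Lemma 7** *Suppose that in a well formed string no fault ends in or before zone $h$, and that zone $h$ contains a conflict. Then a random bracketing is accepted with probability at least $\eta$.*

*Proof.* Let $j+1$ be the least level of a conflict in zone $h$. By Lemma 6 its $(j+1)$-numerals are laid out, so their slots fall into blocks like the elements of the Gray code. Write $T,d,E$ for $T_j,d_j,E_j$.

*Claim.* There are two blocks $B$ and $B'$ of the same order $i\ge T/2$, with at most $2\ell$ letters between them, and an address $\alpha$ that occurs in both, such that every slot of $B$ with address $\alpha$ conflicts with every slot of $B'$ with address $\alpha$.

Suppose first that the zone has a conflict (C1) of level $j+1$. Take a smallest block that contains one, and let $\alpha$ be its address. Let $B$ and $B'$ be the two halves of this block. Neither half contains such a conflict. So the entries with address $\alpha$ carry one pair of bits throughout $B$ and another pair throughout $B'$. All address positions exceed $T/2$, so by (W5) the pair of bits is constant on every block of order at most $T/2$. Hence $i\ge T/2$.

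Otherwise the bits within each $(j+1)$-numeral depend only on the address, and there is a conflict (C2). Let $\alpha$ be its address, and let $B$ and $B'$ consist of all slots of the two numerals involved. Then $i=T$. This proves the claim.

For each slot of $B$ with address $\alpha$, put the position of the last flagged digit of its down row in $P$. For each slot of $B'$ with address $\alpha$, put the position of the first flagged digit of its up row in $Q$. Let $a_r$ be the distance in the string from the first to the $r$-th flagged digit of the up row of a standard $j$-numeral. By the mirror property, every ladder at a pair in $P\times Q$ that occurs exposes a conflict. It remains to check the conditions of Lemma 4.

Each block has $D=2^iE$ letters, and $D\ge2\ell$. This gives (L1). The points of $P$ lie at the same offset in slots of length $E$, and so do those of $Q$. This gives (L2).

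Let $f(e)$ be the number of non-address positions among the first $e$. A block of order $e$ has either no slots or $2^{f(e)}$ slots with address $\alpha$. So $|P|=|Q|=J=2^{f(i)}\ge2^{i-d}\ge4$. Address positions are at least 8 apart, so for $e\le i$

$$f(i)-f(e)\ge\tfrac78(i-e)-1.$$

The points of $P$ among $2^eE$ consecutive positions come from at most two blocks of order $e$, and likewise for $Q$. This gives (L3), which is trivial for $e>i$.

For (L4) we have

$$\mu\ge\rho\,2^{i/2-2d}E^{-3/2}\ge\rho\,2^{T/4-2d}E^{-3/2}.$$

If $j=0$, then $T=64d$, $E=128d+2$ and $\rho=c_{16}^{\,d-1}\ge2^{-8d}$. So $\mu\ge2^{6d}(128d+2)^{-3/2}\ge1$.

If $j\ge1$, then by (1) each of the $d-1$ factors of $\rho$ is at least $E^{-2}$. So

$$\log\mu\ge T/4-2d\,(1+\log E),\qquad d=\sqrt T/16.\tag{5}$$

To bound $E$, note that $E_0\le2^{T_0}$ and that $T_{j-1}\le256\,d_{j-1}^2=256\,(\log T_j)^2$. If $E_{j-1}\le2^{T_{j-1}}$, then

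$$\log E_j\le2T_{j-1}+1\le512\,(\log T_j)^2+1\le T_j.$$

The last step holds because $T_j\ge4^{h_*}$ and $h_*$ is large. By induction these bounds hold at every level. The term subtracted in (5) is thus $O(\sqrt T(\log T)^2)$, and $\mu\ge1$ when $h_*$ is large. □

*Proof of Theorem 1.4.* Let $s\in L_\ell$ with $|s|\le n$. If $s$ is not well formed, all its bracketings are accepted. Otherwise let $h$ be the first zone that contains a conflict or the end of a fault. If no fault ends there, Lemma 7 gives acceptance with probability at least $\eta$.

In the remaining case take a fault that ends first. Its last letter belongs to a 0-numeral $\nu'$, which is not the first of the string. All earlier 0-numerals have the format of their zone, so the one before $\nu'$ has length at most $256h+1$. By (F4) the fault ends within the first $256h+258$ letters of $\nu'$. Since $\ell\le h$, the fault has length $O(h)$. By (2) it is a constituent of a suitable shape with probability at least $2^{-O(h)}$.

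If $h>h_0$, then zone $h-1$ is standard by Lemma 6, and (4) gives $n\ge\exp^{(\ell)}((h-1)/2)$. So for large $n$ we have $h\le1+2\log^{(\ell)}n$ in all cases.

Every string of $L_\ell$ thus has a parse, so $L(G_\ell)=L_\ell$. For large $n$

$$\beta_{G_\ell}(n)\ge\min\big(\eta,\ 2^{-O(\log^{(\ell)}n)}\big)\ge\big(\log^{(\ell-1)}n\big)^{-O(1)}.$$

With $\ell=k+2$ this is eventually at least $1/\log^{(k)}n$. □

### 4.0.6 Almost complete grammars are succinct

A functionally complete grammar has an equivalent nondeterministic automaton with $|N|+1$ states, namely the comb automaton of Section 3. For arbitrary grammars of regular languages there is no recursive bound on the size of an equivalent automaton (Meyer & Fischer, 1971). For grammars that accept a fixed fraction of all bracketings, the proof of Theorem 1.1 gives a tower whose height depends on the size of the grammar. A tower is really needed.

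**Theorem 1.5** *For every $\ell\ge1$ there is a grammar $G$ of size polynomial in $\ell$ such that $\beta_G(s)\ge\eta$ for all its sentences, while every deterministic finite automaton for $L(G)$ has at least $\exp^{(\ell)}(1)$ states.*

*Proof.* Add to Definition 1.5 the requirements that there is only one zone and that there are no faults. By Lemma 7 the resulting grammar has $\beta_G\ge\eta$. The only nonempty strings that it rejects are the standard zones with number $h_0$. These are longer than $\exp^{(\ell)}(1)$ by (4). A deterministic automaton that rejects some nonempty string rejects one whose length is at most its number of states, which gives the lower bound.

It remains to bound the size of the grammar. Being a single zone can be checked with $O(\ell)$ states. At each level, (W1)–(W5) need a constant number of states. A deviation from format $h_0$, or a mismatch between consecutive 0-numerals, is found by guessing a position, with a number of states polynomial in $h_0=O(\ell)$. So the strings that are not well formed have a nondeterministic automaton of polynomial size. Section 2 turns it into a functionally complete grammar of polynomial size.

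Exposure at level $j+1$ is expressed by one fixed formula about $j$-digits, $(j+1)$-digits, $\#_{j+1}$ and $\#_\ell$. It therefore needs a constant number of non-terminals for each level. Take the union of all these grammars. □

### 4.0.7 Centre embedding is expensive

The usual non-regular languages are far from the boundary.

**Lemma 8** *Suppose there are strings $u,x,w,y,z$ such that, for $i,j\ge1$, the string $ux^iwy^jz$ is in $L(G)$ exactly when $i=j$. Then $\beta_G(n)\le2^{-\Omega(n)}$.*

*Proof.* No parse of $s=ux^iwy^iz$ has a comb on $|N|+1$ consecutive copies of $x$ in $x^i$. Otherwise two suffixes of the comb that start with a full copy would have the same non-terminal, and we could delete copies of $x$ alone. This gives $m=\Omega(i)$ disjoint intervals, of a fixed length $r\ge2$, that are never combs in a parse.

Let $n=|s|$. Encode a bracketing by $g_1,\dots,g_n$, where $g_p$ is the number of internal nodes whose first leaf is $p$. An interval of length $r$ is a comb if its first number is positive, its last is 0 and the others are 1. Choose the $g_p$ independently, with $\Pr[g_p=g]=2^{-g-1}$. Each of the $m$ intervals then shows this pattern independently with probability $4^{1-r}$. All codes of bracketings are equally likely, and together they have probability $c_{n-1}/2$. Hence

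$$\beta_G(s)\le2\,(1-4^{1-r})^m/c_{n-1}=2^{-\Omega(n)}.$$

The lengths of these sentences form an arithmetic progression and $\beta_G(n)$ is non-increasing, so the bound holds for all large $n$. □

### 4.0.8 Limits of the approach

- The results say which grammars exist. They limit what any learner can produce, but they do not supply a learning algorithm.
- The measure $\beta_G$ looks at the worst sentence. A teacher may produce such sentences very rarely.
- The languages $L_\ell$ are artificial. A language with unbounded centre embedding of the usual kind falls under Lemma 8.
- Bracketings are drawn uniformly. Lemma 4 depends on the exponent $3/2$ in (1), and I make no claim about other distributions.

## 5 Conclusion

A grammar may be functionally complete on a sample, as those of EMILE are. If it generates a non-regular language, it cannot keep even a fixed fraction of this completeness on longer sentences. In this sense the set of sentences alone forces a grammar to prefer some constituents to others. The force can be extremely weak: the share of acceptable bracketings must fall infinitely often to the reciprocal of some iterated logarithm, and no single iterated logarithm serves for all grammars.

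Some questions remain:

- Does $\beta_G$ decay exponentially whenever $L(G)$ is non-regular and has an unambiguous grammar?
- Can $\eta$ in Theorem 1.5 be taken arbitrarily close to 1?
- The proof of Theorem 1.1 gives a tower of height $2^{O(|N|^2)}$, while Theorem 1.5 requires a height polynomially related to $|N|$. What is the right height?
- What happens if the sentence is also random, for instance drawn from a simple distribution?
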